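# The price of adaptation in wavelet estimation under second moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a function from independent observations that supply unbiased estimators of its wavelet coefficients, with known second moment bounds. In this framework, with effective sample size $\mu$, Chaubey, Chesneau and Doosti obtained the adaptive rate $(\ln\mu/\mu)^\alpha$ for the mean integrated squared error. We determine how far it can be improved. A known parameter $D\ge1$, which plays the role of an effective rank, limits the correlation within each resolution level; their framework is $D=1$. Over a Besov ball of the dense zone, the minimax rate is $\mu^{-\alpha}$. Among estimators that are polynomially faster at the zero function, the best rate is $((1+D^{-\gamma}\ln\mu)/\mu)^\alpha$, where $\gamma\in(0,1]$ is explicit. Thus the logarithm can be removed if and only if $D$ is at least of order $(\ln\mu)^{1/\gamma}$. For $D=o(\ln\mu)$ we also find the exact asymptotic constant, in the interior of the dense and sparse zones.

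**AMS subject classifications:** Primary 62G05, 62G20; secondary 62C20, 62G07.

**Keywords and phrases:** Adaptation, Besov balls, effective rank, heavy tails, lower bounds, wavelets.

## 1. Introduction

We begin with the statistical problem. An unknown function $f\in\mathbb L^2([0,1])$ is to be estimated from independent observations $W_1,\dots,W_n$. Each $W_i$ is converted into an array $(Z_{i,j,k})_{j,k}$ such that
$$\sum_{i=1}^n\mathbb E Z_{i,j,k}=\beta_{j,k},\qquad \sum_{i=1}^n\mathbb E Z_{i,j,k}^2\le\frac{\theta^22^{2\omega j}}{\mu},\tag{1.1}$$
where the $\beta_{j,k}$ are the wavelet coefficients of $f$. Here $\omega$ is a degree of ill-posedness and $\mu$ is an effective sample size.

Chaubey, Chesneau and Doosti (2015, Theorem 6.1), building on Delyon and Juditsky (1996) and Chesneau (2011), proved that (1.1) suffices for adaptive estimation. Their hard thresholding estimator has a mean integrated squared error (MISE) of order at most
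$$(\ln\mu/\mu)^{\alpha},\qquad \alpha=\frac{2s}{2s+2\omega+1},\tag{1.2}$$
over the Besov balls $B^s_{p,r}(M)$ with $p\ge2$ or $s>(2\omega+1)/p$. They apply this theorem to a component of a mixture observed under multiplicative censoring. They leave open the removal of the logarithm, and suggest Lepski's method and block thresholding.

For Gaussian noise with a well-conditioned covariance at each level, the logarithm is removed by pooling coefficients; see Cai (1999) for $p\ge2$ and Johnstone and Paul (2013). A logarithmic price of adaptation is known in pointwise estimation (Lepski, 1990; Brown and Low, 1996), in severely ill-posed problems (Tsybakov, 2000), and for term-by-term rules in white noise (Cai, 2008). These results do not say what an arbitrary estimator can achieve under (1.1), which allows both heavy tails and strong correlation.

In this paper we answer that question and find how much decorrelation is needed to do better. Suppose that the second moment matrix at level $j$ has operator norm at most $\max(1,2^j/D)$ times the bound in (1.1), with $D$ known. In the dense zone $s>(2\omega+1)(1/p-1/2)_+$, we prove that the optimal adaptive rate is
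$$\left(\frac{1+D^{-\gamma}\ln\mu}{\mu}\right)^{\alpha},\qquad \gamma=1-\frac{2\omega+1}{s}\Big(\frac1p-\frac12\Big)_+ .$$
The lower bound applies to every estimator that is polynomially faster at $f=0$. The result has three consequences.

- Under (1.1) alone, (1.2) cannot be improved adaptively. An estimator with this guarantee pays the logarithm even when the actual noise is Gaussian and white.
- For $p\ge2$, adaptation is free exactly when $D$ is at least of order $\ln\mu$. For $p<2$ this is not enough: the order $(\ln\mu)^{1/\gamma}$ is necessary and sufficient.
- The mixture model has $D=\infty$, so its logarithm can be removed in the dense zone.

For $D=o(\ln\mu)$, we also determine the adaptive risk up to a factor $1+o(1)$, except on the boundary between the dense and sparse zones. It is given by an optimal recovery problem of the kind used for upper bounds by Donoho *et al.* (1995).

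Our estimators use the PAC-Bayesian method of Catoni (2012) and Catoni and Giulini (2017). The case $p<2$ needs a bound that separates the diagonal of the second moment matrix from its operator norm. The bound of Lugosi and Mendelson (2019) does not involve sparsity. In that of Depersin (2020), the sparsity term is multiplied by the operator norm. That of Bartl and Mendelson (2025) requires fourth moments. We obtain the separation by combining the PAC-Bayesian inequality with Maurey's sampling argument (Pisier, 1981).

Section 2 states the assumptions and Section 3 fixes the basis and the function classes. Section 4 constructs the estimators. Section 5 contains the results and Section 6 their proofs.

## 2. Assumptions

Let $\beta_j\in\mathbb R^{2^j}$, $j\ge\tau$, be the vectors of wavelet coefficients of $f$, and let $\beta_{\tau-1}\in\mathbb R^{2^\tau}$ be the vector of scaling coefficients (see Section 3). We observe independent arrays $Z_i=(Z_{i,j})_{j\ge\tau-1}$, $i=1,\dots,n$, where $Z_{i,j}$ has the dimension of $\beta_j$.

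The constants $\theta>0$ and $\omega\ge0$ are fixed and known. The parameters $\mu\le n$ and $D\in[1,\infty]$ are known, $\mu\to\infty$, and $D$ may vary with $\mu$. For $j\ge\tau$, set
$$\sigma_j=\theta2^{\omega j}\mu^{-1/2},\qquad \Lambda_j=\max(1,2^j/D),$$
and put $\sigma_{\tau-1}=\sigma_\tau$. Write $Q_j(v)=\sum_i\mathbb E\langle v,Z_{i,j}\rangle^2$, and let $e_k$ be the canonical vectors. We assume the following.

- **(A1)** $\sum_i\mathbb EZ_{i,j}=\beta_j$ for all $j$.
- **(A2)** $Q_j(e_k)\le\sigma_j^2$ for all $j$ and $k$.
- **(A3)** $Q_j(v)\le\Lambda_j\sigma_j^2\|v\|_2^2$ for all $j\ge\tau$ and all $v$.

Let $\mathcal P_D(f)$ be the set of laws of $(Z_1,\dots,Z_n)$ with these properties. For an estimator $\hat f$ and a class $B$, define
$$\mathcal R_D(\hat f,B)=\sup_{f\in B}\ \sup_{P\in\mathcal P_D(f)}\mathbb E_P\|\hat f-f\|_2^2 .$$
We write $\mathcal R_D(\hat f,0)$ when $B=\{0\}$.

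**Remark 2.1.** Conditions (A1) and (A2) are those of Chaubey *et al.* (2015, Theorem 6.1), with $Z_{i,j,k}=q_i(\psi_{j,k},W_i)/\upsilon_n$ in their notation. Every array can be written in this way, since $\mathbb R^{\mathbb N}$ is Borel isomorphic to $\mathbb R$. Condition (A2) bounds the trace of $Q_j$ by $2^j\sigma_j^2$, so it implies (A3) with $D=1$. For $2^j\ge D$, the number $D$ is the ratio of the bounds on the trace and on the operator norm.

## 3. Wavelets and Besov balls

### 3.1. Wavelets

We use a compactly supported $\mathcal C^1$ orthonormal wavelet basis of $\mathbb L^2([0,1])$, as in Cohen *et al.* (1993). It consists of $\phi_{\tau,k}$, $0\le k<2^\tau$, and $\psi_{j,k}$, $j\ge\tau$, $0\le k<2^j$. Only orthonormality is used, except in Corollary 5.1.

### 3.2. Besov balls

For $M,s>0$ and $p,r\in[1,\infty]$, let
$$B=B^s_{p,r}(M)=\Big\{f:\ \big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge\tau}\big\|_{\ell_r}\le M\Big\}.$$
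For sufficiently regular wavelets, this is the usual Besov condition up to the value of $M$ (Härdle *et al.*, 1998). The upper bounds need no restriction on $\beta_{\tau-1}$, and the lower bounds use functions with $\beta_{\tau-1}=0$.

Set $\bar p=\min(p,2)$ and
$$s_*=s+\frac12-\frac1{\bar p},\qquad \gamma=1-\frac{2\omega+1}{s}\Big(\frac1{\bar p}-\frac12\Big).$$
Throughout, we assume that $s_*>0$ and $\gamma\ne0$. Every $f\in B$ satisfies
$$\|\beta_j\|_2\le\|\beta_j\|_{\bar p}\le M_j:=M2^{-js_*},\qquad j\ge\tau.\tag{3.1}$$
Define
$$\alpha=\begin{cases}2s/(2s+2\omega+1)&\text{if }\gamma>0\ \text{(dense zone)},\\ s_*/(s_*+\omega)&\text{if }\gamma<0\ \text{(sparse zone)},\end{cases}\qquad\quad \varphi_\mu=\Big(\frac{1+D^{-\gamma_+}\ln\mu}{\mu}\Big)^\alpha,$$
where $\gamma_+=\max(\gamma,0)$ and $D^0=1$. The dense zone contains the whole range of (1.2).

## 4. Estimators

Let $S_j=\sum_iZ_{i,j}$ and $j_1=\lfloor(\ln\mu)^2\rfloor$. All our estimators have the form
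$$\hat f=\sum_kS_{\tau-1,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\hat\beta_{j,k}\psi_{j,k}.\tag{4.1}$$
When working at one level, we drop the index $j$ and put $N=2^j$. We write $|z|_{(1)}\ge\dots\ge|z|_{(N)}$ for the ordered absolute coordinates of $z$, and $\operatorname{proj}$ for Euclidean projection.

### 4.1. A confidence set for the wavelet coefficients

Let $x=x_j=4\ln\mu+j$. For $K\in\{1,\dots,N\}$, put $h=\lceil K/\Lambda\rceil$ and
$$\mathcal U_K=\{u\in\mathbb R^N:\|u\|_1=1,\ \|u\|_2^2\le1/K\},$$
$$t_K=\sigma^{-1}\sqrt{h\,(h\ln(2N/K)+x)},\qquad \delta_K=4\sigma\sqrt{\ln(2N/K)+x\min(1,\Lambda/K)} .$$
For $u\in\mathcal U_K$, let $\Pi_{K,u}$ be the law of the average of $h$ independent vectors, each equal to $\operatorname{sign}(u_k)e_k$ with probability $|u_k|$. With $g(y)=\max(-1,\min(1,y))$, define
$$\hat S_K(u)=\frac1{t_K}\sum_{i=1}^n\int g(t_K\langle v,Z_i\rangle)\,\Pi_{K,u}(dv),$$
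$$\mathcal C=\{b\in\mathbb R^N:\ |\langle u,b\rangle-\hat S_K(u)|\le\delta_K\ \text{ for all $K$ and all }u\in\mathcal U_K\}.$$
This set is closed and convex. By continuity in $u$, countably many constraints define it.

**Proposition 4.1.** *Under (A1)–(A3), we have $\mathbb P(\beta\in\mathcal C)\ge1-Ne^{-x}$. The difference $z$ of any two points of $\mathcal C$ satisfies*
$$|z|_{(K)}\le2\delta_K\quad(1\le K\le N),\qquad \|z\|_2^2\le128\,\sigma^2(N+\Lambda x).$$

### 4.2. Rank thresholding estimator

If $\mathcal C$ is empty, set $\hat\beta=0$. Otherwise proceed in three steps.

1. Let $\tilde b=\operatorname{proj}_{\mathcal C}(0)$.
2. For each $K$, soft-threshold the coordinate of $\tilde b$ with the $K$-th largest absolute value at $2\delta_{\lceil K/2\rceil}$, breaking ties by index. Call the result $\check b$.
3. Project $\check b$ onto $\mathcal C$, and then onto the Euclidean ball of radius $\mu$ centred at $0$. This gives $\hat\beta$.

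We denote the resulting estimator (4.1) by $\hat f^{\rm rk}$. Thresholds that depend on the rank are used in the Gaussian model by Abramovich *et al.* (2006).

### 4.3. Projected hard thresholding estimator

Let $\chi(y)=\ln(1+y+y^2/3)$. Fix $L\ge8$, and put $\lambda=\sigma\sqrt{2L}$ and $t=2L/\lambda$. For each $k$, define
$$T_k^\pm=\frac1t\sum_{i=1}^n\chi(\pm tZ_{i,k}),\qquad I_k^\pm=2T_k^\pm\mathbf 1_{\{T_k^\pm>5\lambda/6\}},\qquad \hat b_k=\operatorname{proj}_{[-I_k^-,I_k^+]}(S_k).\tag{4.2}$$
Thus $\hat b_k=0$ unless one of the two statistics exceeds $5\lambda/6$.

Now suppose that $L\ge8D$. Put $\eta=(D/L)^{1/3}\le1/2$, $\bar\lambda=\lambda\sqrt\Lambda$ and $\bar t=2L/\bar\lambda$. For $\|u\|_2=1$, let $\Pi_u$ be the Gaussian law with mean $u$ and covariance $(\eta/D)\mathrm{Id}$. Set
$$T(u)=\frac1{\bar t}\sum_{i=1}^n\int\chi(\bar t\langle v,Z_i\rangle)\,\Pi_u(dv),$$
$$\mathcal E=\{b:\ \langle u,b\rangle\ge T(u)-(5/6+\eta)\bar\lambda\ \text{ whenever }\|u\|_2=1\}.$$
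Define
$$\hat\beta=\begin{cases}\operatorname{proj}_{\mathcal E}(\hat b)&\text{if $\mathcal E\neq\emptyset$ and }\operatorname{dist}(\hat b,\mathcal E)\le3\lambda\sqrt N,\\ \hat b&\text{otherwise.}\end{cases}\tag{4.3}$$

Given $\alpha_0\in(0,1]$, the estimator $\hat f^{\rm h}$ is (4.1) with (4.3) and
$$L_j=\max\Big\{8D,\ \sqrt{D\ln\mu},\ \ln\big(2^{(2\omega+1)j}\mu^{\alpha_0-1}\big)\Big\},\qquad\lambda_j=\sigma_j\sqrt{2L_j}.\tag{4.4}$$
The factor $2\omega+1$ also appears in the thresholds of Abramovich and Silverman (1998). Neither $\hat f^{\rm rk}$ nor $\hat f^{\rm h}$ depends on $s,p,r$ or $M$.

## 5. Results

All statements hold for sufficiently large $\mu$. The positive constants $c$ and $C$ do not depend on $\mu$, $n$ or $D$.

**Theorem 5.1.** *Let $s_*>0$, $\gamma\ne0$ and $D\in[1,\infty]$.*

*(i) We have $\mathcal R_D(\hat f^{\rm rk},0)\le C/\mu$ and $\mathcal R_D(\hat f^{\rm rk},B)\le C\varphi_\mu$.*

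*(ii) If $\gamma>0$, there is an estimator $\hat f$, depending on $B$, with $\mathcal R_D(\hat f,B)\le C\mu^{-\alpha}$.*

The next theorem gives matching lower bounds. Let $G_f$ be the white noise law
$$Z_{i,j}=\frac{\beta_j}n+\frac{\sigma_j}{2\sqrt n}\,\xi_{i,j},$$
where the $\xi_{i,j}$ are independent standard Gaussian vectors. If $\|f\|_2\le\theta/2$, then $G_f\in\mathcal P_\infty(f)$, because $n\sigma_j^2\ge\theta^2$. Hence, for every $D$,
$$\mathcal R^G(\hat f,B):=\sup_{f\in B,\ \|f\|_2\le\theta/2}\mathbb E_{G_f}\|\hat f-f\|_2^2\ \le\ \mathcal R_D(\hat f,B).$$

**Theorem 5.2.** *Let $s_*>0$, $\gamma\ne0$ and $D\in[1,\infty]$.*

*(i) If $\gamma>0$, every estimator satisfies $\mathcal R^G(\hat f,B)\ge c\mu^{-\alpha}$.*

*(ii) Fix $\alpha_0>\alpha$. Every estimator with $\mathcal R_D(\hat f,0)\le\mu^{-\alpha_0}$ satisfies $\mathcal R^G(\hat f,B)\ge c\varphi_\mu$.*

The zero function belongs to every ball. So the hypothesis of (ii) holds as soon as $\hat f$ is rate optimal, even up to logarithms, on one ball with a larger exponent. In the dense zone, adaptation is therefore free if and only if
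$$D\ge c\,(\ln\mu)^{1/\gamma}\quad\text{for some }c>0 .$$
For example, if $\omega=1$ and $s=3$, the critical order of $D$ is $\ln\mu$ for $p=2$ and $(\ln\mu)^2$ for $p=1$.

**Remark 5.1.** With $D=1$, Theorem 5.2 shows that neither Lepski's method nor block thresholding can improve (1.2) using (A1) and (A2) alone. It also shows that $D$ cannot be learned from the data. An estimator that is fast at zero over $\mathcal P_D(0)$ incurs the rate $\varphi_\mu$ under $G_f$, for which $D=\infty$ is valid.

We turn to the exact constant. Call $f\in B$ *feasible* if $\beta_{\tau-1}=0$ and, with $\lambda_j$ as in (4.4),
$$\|\beta_j\|_\infty\le\lambda_j,\qquad\|\beta_j\|_2^2\le\Lambda_j\lambda_j^2\qquad(j\ge\tau).$$
Set $\Omega_\mu=\sup\{\|f\|_2^2:\ f\text{ feasible}\}$.

**Theorem 5.3.** *Let $s_*>0$, $\gamma\ne0$, $\alpha<\alpha_0\le1$ and $D=o(\ln\mu)$. Then $\Omega_\mu\asymp\varphi_\mu$, and the following hold.*

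*(i) $\mathcal R_D(\hat f^{\rm h},0)\le C\mu^{-\alpha_0}(\ln\mu)^6$ and $\mathcal R_D(\hat f^{\rm h},B)\le(1+o(1))\,\Omega_\mu$.*

*(ii) Every estimator with $\mathcal R_D(\hat f,0)\le\mu^{-\alpha_0+o(1)}$ satisfies $\mathcal R_D(\hat f,B)\ge(1-o(1))\,\Omega_\mu$.*

With $\alpha_0=1$, a single estimator is thus asymptotically exact on all these balls. For $p\ge2$ and $r=\infty$, the optimization separates by levels, and the estimates in the proof give
$$\Omega_\mu\sim\sum_{j\ge\tau}\min\Big\{M^22^{-2js},\ 2(\alpha_0-\alpha)\,\theta^22^{(2\omega+1)j}\frac{\ln\mu}{D\mu}\Big\}.$$

**Remark 5.2.** The proof of (ii) uses only Gaussian laws. Heavy tails therefore do not increase the constant.

Finally, consider the model of Chaubey *et al.* (2015). One observes $Y_i=U_iX_i$, where all the $U_i$ and $X_i$ are independent and $U_i$ is uniform on $[0,1]$. The variable $X_i$ has density $\sum_dw_d(i)f_d$ on $[0,1]$, with known weights $w_d(i)$. Let the numbers $a_\nu(i)$ satisfy $n^{-1}\sum_ia_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}}$ for all $d$, and put $\rho_n=n^{-1}\sum_ia_\nu(i)^2$. Set
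$$Z_{i,j,k}=n^{-1}a_\nu(i)\big(\psi_{j,k}(Y_i)+Y_i\psi_{j,k}'(Y_i)\big),$$
and define the scaling block in the same way.

**Corollary 5.1.** *Suppose that $n/\rho_n\to\infty$. Then (A1)–(A3) hold for $f=f_\nu$ with $\omega=1$, $\mu=n/\rho_n$, $D=\infty$ and a constant $\theta$ depending only on the basis. If $f_\nu\in B^s_{p,r}(M)$ and $s>3(1/p-1/2)_+$, then*
$$\mathbb E\|\hat f^{\rm rk}-f_\nu\|_2^2\le C(\rho_n/n)^{2s/(2s+3)}.$$

This removes the logarithm from their Theorem 5.2. It also enlarges their range $s>3/p$ for $p<2$, and does not need a bound on the densities of the $Y_i$.

**Conclusion and perspectives.** Under second moment conditions, the price of adaptation in the dense zone is the factor $(1+D^{-\gamma}\ln\mu)^\alpha$. We have not treated the boundary $\gamma=0$, exact constants when $D$ is not $o(\ln\mu)$, or efficient computation. Our lower bounds concern the classes $\mathcal P_D$. They make no claim about the mixture model with particular weights.

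## 6. Proofs

In (4.1), the scaling coefficients and the levels above $j_1$ contribute at most $C/\mu$ to the MISE, by (A1), (A2) and (3.1). It remains to bound the contribution of the levels $\tau\le j\le j_1$. Two elementary lemmas are given in the Appendix.

### 6.1. Proof of Proposition 4.1

Fix $K$. Let $\Pi$ be the law of the average of $h$ independent vectors, each uniform on $\{\pm e_k\}$. For $u\in\mathcal U_K$, the law $\Pi_{K,u}$ has mean $u$. By data processing and Jensen's inequality,
$$\mathrm{KL}(\Pi_{K,u},\Pi)\le h\sum_k|u_k|\ln(2N|u_k|)\le h\ln(2N\|u\|_2^2)\le h\ln(2N/K).$$
By (A2) and (A3),
$$\int Q\,d\Pi_{K,u}=\frac1h\sum_k|u_k|Q(e_k)+\Big(1-\frac1h\Big)Q(u)\le\frac{\sigma^2}h+\Big(1-\frac1h\Big)\frac{\Lambda\sigma^2}K\le\frac{3\sigma^2}h .$$
The last step is clear for $h=1$, and for $h\ge2$ it follows from $h\le2K/\Lambda$.

Since $e^{g(y)}\le1+y+y^2$, Lemma A.2 applies. With probability at least $1-e^{-x}$, for all $u\in\mathcal U_K$,
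$$\hat S_K(u)-\langle u,\beta\rangle\le\frac{3t_K\sigma^2}h+\frac{h\ln(2N/K)+x}{t_K}=4\sigma\sqrt{\ln(2N/K)+x/h}\le\delta_K .$$
The left side is odd in $u$, so the bound holds in absolute value. A union bound over $K$ proves the first assertion.

Let $z\ne0$ be a difference of two points of $\mathcal C$. Then $\langle u,z\rangle\le2\delta_K$ for all $u\in\mathcal U_K$. Taking $u$ equal to $\pm1/K$ on the $K$ largest coordinates of $z$, with matching signs, gives $|z|_{(K)}\le2\delta_K$.

Next take $u=z/\|z\|_1$ and $K=\lfloor\|z\|_1^2/\|z\|_2^2\rfloor$. Then $u\in\mathcal U_K$, so
$$\|z\|_2^2\le2\delta_K\|z\|_1\le2\delta_K\sqrt{2K}\,\|z\|_2 .$$
Therefore $\|z\|_2^2\le8K\delta_K^2\le128\sigma^2(N+\Lambda x)$, since $K\ln(2N/K)\le N$. □

### 6.2. Auxiliary results

**Proposition 6.1.** *Under (A1) and (A2), the estimator (4.2) satisfies*
$$\mathbb E(\hat b_k-\beta_k)^2\le(1+CL^{-1/2})\min(\beta_k^2,\lambda^2)+C\sigma^2L^2e^{-L}.$$
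*Moreover, $(\hat b_k-\beta_k)^2\le4\lambda^2+\Xi_k$, where $\Xi_k\ge0$ and $\mathbb E\Xi_k\le13\sigma^2$.*

*Proof.* Drop $k$ and assume by symmetry that $\beta\ge0$. Put $I=[-I^-,I^+]$. The value $\hat b$ lies between $0$ and $S$, and projection onto $I$ does not increase the distance to points of $I$. Hence
$$(\hat b-\beta)^2\le(S-\beta)^2+\beta^2\mathbf 1_{\{\beta\notin I\}},\qquad \mathbb E(S-\beta)^2\le\sigma^2.\tag{6.1}$$

*Large coefficients.* Since $t\sigma^2=\lambda$, Lemma A.1 gives $\mathbb ET^+\ge\beta-\lambda/6$ and $\mathbb V(T^+)\le4\sigma^2/3$. Let $\epsilon\in(0,1]$ and $\beta\ge(1+\epsilon)\lambda$. If $\beta\notin I$, then
$$T^+\le\max(5\lambda/6,\beta/2)\le\mathbb ET^+-\epsilon\beta/3 .$$
Chebyshev's inequality yields $\beta^2\,\mathbb P(\beta\notin I)\le12\sigma^2/\epsilon^2$.

The choice $\epsilon=1$, together with (6.1), proves the second assertion. Now take $\epsilon=\sqrt{8/L}$. For $\beta\ge(1+\epsilon)\lambda$, the risk is at most $\sigma^2(1+3L/2)\le\lambda^2$.

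*Intermediate coefficients.* If $\lambda/4\le\beta\le(1+\epsilon)\lambda$, then (6.1) bounds the risk by
$$\sigma^2+\beta^2\le(1+8/L)(1+\epsilon)^2\min(\beta^2,\lambda^2).$$

*Small coefficients.* Let $\beta\le\lambda/4$. By independence, $\mathbb Ee^{tT^\pm}\le e^{t\beta+2L/3}$. Since $t\lambda=2L$,
$$\mathbb P(T^\pm>5\lambda/6+y)\le e^{t\beta-L-ty},\qquad y\ge0 .$$
Integration gives $\mathbb E\hat b^2\le\mathbb E(I^+)^2+\mathbb E(I^-)^2\le C\lambda^2e^{t\beta-L}$. As $t\beta\le L/2$, we have $e^{t\beta}\le e+t^2\beta^2e^{L/2}$. Thus
$$\mathbb E\hat b^2\le C\lambda^2e^{-L}+CL^2e^{-L/2}\beta^2.$$
We conclude with $(\hat b-\beta)^2\le(1+1/L)\beta^2+(1+L)\hat b^2$. □

**Proposition 6.2.** *Under (A1)–(A3), if $L\ge8D$, the estimator (4.3) satisfies*
$$\mathbb E\|\hat\beta-\beta\|_2^2\le(1+C\eta)\min\Big\{\sum_k\min(\beta_k^2,\lambda^2),\ \Lambda\lambda^2\Big\}+CN\sigma^2L^2e^{-L}.$$

*Proof.* Let $\Pi$ be the centred Gaussian law with covariance $(\eta/D)\mathrm{Id}$. Since $D=\eta^3L$ and $N\le D\Lambda$,
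$$\mathrm{KL}(\Pi_u,\Pi)=\eta^2L/2,\qquad\int Q\,d\Pi_u\le(1+\eta)\Lambda\sigma^2 .$$
Note also that $\bar t\Lambda\sigma^2=\bar\lambda$.

Apply Lemma A.2 to $\chi$ with $x=L$. On an event $E_1$ of probability at least $1-e^{-L}$, all unit vectors $u$ satisfy
$$T(u)-\langle u,\beta\rangle\le\Big(\frac{1+\eta}3+\frac{\eta^2}4+\frac12\Big)\bar\lambda\le\Big(\frac56+\eta\Big)\bar\lambda .$$
So $\beta\in\mathcal E$ on $E_1$, and there $\|\hat\beta-\beta\|_2\le\|\hat b-\beta\|_2$. In all cases, $\|\hat\beta-\hat b\|_2\le3\lambda\sqrt N$. Consequently,
$$\mathbb E\|\hat\beta-\beta\|_2^2\le(1+1/L)\,\mathbb E\|\hat b-\beta\|_2^2+9(1+L)N\lambda^2e^{-L}.$$
Proposition 6.1 and $L^{-1/2}\le\eta$ give the bound with the first term of the minimum.

For the second term, note that $-\eta\chi\le1$ and that $e^w\le1+w+w^2$ for $w\le1$. Lemma A.1 then gives
$$e^{-\eta\chi(y)}\le1-\eta y+(\eta/6+4\eta^2/3)y^2 .$$
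Apply Lemma A.2 to $-\eta\chi$ with $x=\eta^2L$. On an event $E_2$ of probability at least $1-e^{-\eta^2L}$, all unit vectors $u$ satisfy
$$\langle u,\beta\rangle-T(u)\le\Big[\Big(\frac16+\frac{4\eta}3\Big)(1+\eta)+\frac{3\eta}4\Big]\bar\lambda\le\Big(\frac16+3\eta\Big)\bar\lambda .$$
On $E_2$, every $b\in\mathcal E$ therefore satisfies $\|b-\beta\|_2\le(1+4\eta)\bar\lambda$.

Let $\Xi=\sum_k\Xi_k$, so that $\|\hat b-\beta\|_2^2\le4N\lambda^2+\Xi$ and $\mathbb E\Xi\le13N\sigma^2$. On $E_1\cap E_2\cap\{\Xi\le5N\lambda^2\}$, the projection in (4.3) is performed, and $\|\hat\beta-\beta\|_2\le(1+4\eta)\bar\lambda$. Elsewhere, $\|\hat\beta-\beta\|_2^2\le26N\lambda^2+2\Xi$. By Markov's inequality,
$$\mathbb E\|\hat\beta-\beta\|_2^2\le(1+4\eta)^2\bar\lambda^2+52N\lambda^2e^{-\eta^2L}+CN\sigma^2.$$
Finally, $N\lambda^2e^{-\eta^2L}\le D\bar\lambda^2/(\eta^2L)=\eta\bar\lambda^2$ and $N\sigma^2\le\eta^3\bar\lambda^2$. □

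We next sum over levels. For $A,\lambda>0$, put
$$F_{j,q}(A,\lambda)=M_j^q\,\lambda^{2-q}A^{1-q/\bar p}.$$
If $\gamma>0$, the number $q_0=2(1-\alpha)$ satisfies $1-q_0/\bar p=\alpha\gamma>0$. In this case, fix $0<q_-<q_0<q_+<\bar p$ and set $F_j=\min(F_{j,q_-},F_{j,q_+})$. If $\gamma<0$, set $F_j(A,\lambda)=\min(M_j^2,M_j^p\lambda^{2-p})$.

In both cases, $F_j(A,\kappa\lambda)\le\kappa^2F_j(A,\lambda)$ for $\kappa\ge1$. For $f\in B$,
$$\min\Big\{\sum_k\min(\beta_{j,k}^2,\lambda^2),\ A\lambda^2\Big\}\le F_j(A,\lambda).\tag{6.2}$$
Indeed, by (3.1) the sum is at most both $M_j^2$ and $M_j^{\bar p}\lambda^{2-\bar p}$, and $F_{j,q}$ is a weighted geometric mean of the latter and $A\lambda^2$.

**Lemma 6.1.** *Let $y\in\{1,\ln\mu\}$ and $\Psi=(y/(D^{\gamma_+}\mu))^\alpha$. If $\gamma>0$, assume that $D\le(\ln\mu)^{1/\gamma}$. There is a level $j_*\asymp\ln\mu$ with the following properties.*

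*(a) $F_j(\Lambda_j,\sigma_j\sqrt y)\le C\Psi2^{-c|j-j_*|}$ for all $j\ge\tau$.*

*(b) $\Psi\asymp2^{j_*}\sigma_{j_*}^2y/D$ if $\gamma>0$, and $\Psi\asymp\sigma_{j_*}^2y\asymp M_{j_*}^2$ if $\gamma<0$.*

*(c) Some $f_*\in B$, with non-zero coefficients only at level $j_*$, satisfies*
$$\|\beta_{j_*}\|_\infty^2\le\sigma_{j_*}^2y,\qquad c\Psi\le\|\beta_{j_*}\|_2^2\le\Lambda_{j_*}\sigma_{j_*}^2y,\qquad\|f_*\|_2^2\le C\Psi .$$

*Proof.* Suppose that $\gamma>0$. Let $j_*$ be the largest integer $j$ for which
$$\varrho_j:=\frac{M_j}{(2^j/D)^{1/\bar p}\sigma_j\sqrt y}\ge1 .$$
Then $j_*\asymp\ln\mu$ and $\varrho_j\asymp2^{-(s+\omega+1/2)(j-j_*)}$. Since $q_0(s+\omega+1/2)=2\omega+1$, direct substitution gives
$$F_{j,q}(2^j/D,\sigma_j\sqrt y)=M^{q_0}\theta^{2-q_0}\,\Psi\,\varrho_j^{\,q-q_0}.$$
Taking $q=0$ and $j=j_*$ proves (b). Taking $q=q_-$ for $j\le j_*$ and $q=q_+$ for $j>j_*$ proves (a) when $2^j\ge D$.

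When $2^j<D$, replacing $2^j/D$ by $\Lambda_j=1$ costs at most a factor $D$. This factor is absorbed by decreasing $c$, because $j_*-j\asymp\ln\mu$ at these levels.

For (c), if $p\ge2$, give all coordinates the value $\sigma_{j_*}\sqrt{y/D}$. If $p<2$, give $\lfloor\Lambda_{j_*}\rfloor$ coordinates the value $\sigma_{j_*}\sqrt y$. In both cases $\varrho_{j_*}\ge1$ implies $f_*\in B$.

Suppose that $\gamma<0$. Let $j_*$ be the largest integer $j$ with $\sigma_j\sqrt y\le M_j$. This gives (b). The sequence $M_j^p(\sigma_j\sqrt y)^{2-p}$ is proportional to $2^{-jps\gamma}$ and increases geometrically, while $M_j^2$ decreases geometrically. This gives (a). For (c), use one coordinate equal to $\sigma_{j_*}\sqrt y$. □

In the dense zone, we denote by $j_0$ the level $j_*$ corresponding to $y=D=1$. Then
$$F_j(2^j,\sigma_j)\le C\mu^{-\alpha}2^{-c|j-j_0|},\qquad2^{j_0}\sigma_{j_0}^2\asymp\mu^{-\alpha}.\tag{6.3}$$
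From now on, $j_*$ and $\Psi$ refer to $y=\ln\mu$.

### 6.3. Proof of Theorem 5.1

**(i)** Fix a level and suppose that $\beta\in\mathcal C$. Write $K'=\lceil K/2\rceil$ and $K''=\lceil K/4\rceil$. We use the inequality $|v+w|_{(K)}\le|v|_{(K')}+|w|_{(K')}$.

Proposition 4.1 gives $|\tilde b|_{(K)}\le|\beta|_{(K')}+2\delta_{K'}$. The sequences $|\beta|_{(K')}$ and $\delta_{K'}$ are non-increasing, so the thresholding step yields
$$|\check b|_{(K)}\le|\beta|_{(K')},\qquad|\check b-\tilde b|_{(K)}\le2\delta_{K'} .$$
Decompose $\check b-\beta$ first as $\check b+(-\beta)$ and then as $(\check b-\tilde b)+(\tilde b-\beta)$. We obtain
$$|\check b-\beta|_{(K)}\le2\min(|\beta|_{(K'')},2\delta_{K''}).$$
For large $\mu$ we have $\|\beta\|_2\le\mu$, so neither of the final projections increases the error. The first of them also brings the estimator into $\mathcal C$. Thus $\|\hat\beta_j-\beta_j\|_2^2\le C\Delta_j$, where
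$$\Delta_j=\min\Big\{\sum_{K=1}^N\min(|\beta|_{(K)}^2,\delta_K^2),\ \sigma^2(N+\Lambda x)\Big\}.$$
The events $\{\beta_j\notin\mathcal C\}$ contribute at most $\sum_j4\mu^22^je^{-x_j}\le C\mu^{-2}$. Since $\Delta_j=0$ for $f=0$, the first assertion follows.

Let $\gamma>0$. The quantity $\Delta_j$ is non-decreasing in $\Lambda_j$. In bounding it, we may therefore replace $D$ by $\min(D,(\ln\mu)^{1/\gamma})$, which does not change the order of $\varphi_\mu$. We claim that
$$\Delta_j\le CF_j(2^j,\sigma_j)+CF_j(\Lambda_j,\sigma_j\sqrt{x_j}).\tag{6.4}$$
For $p\ge2$, this follows from $\Delta_j\le\min(M_j^2,N\sigma^2)+\min(M_j^2,\Lambda\sigma^2x)$.

For $p<2$, use $|\beta|_{(K)}\le M_jK^{-1/p}$ and $\min(v^2,w^2)\le v^qw^{2-q}$ for $v,w\ge0$. For $q\in\{q_-,q_+\}$, comparison with integrals gives
$$\sum_{K=1}^N\min\big(M_j^2K^{-2/p},\sigma^2\ln(2N/K)\big)\le F_{j,q}(N,\sigma)\int_0^1w^{-q/p}(\ln(2/w))^{1-q/2}dw,$$
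$$\sum_{K=1}^N\min\big(M_j^2K^{-2/p},\sigma^2x\min(1,\Lambda/K)\big)\le F_{j,q}(\Lambda,\sigma\sqrt x)\int_0^\infty w^{-q/p}\min(1,1/w)^{1-q/2}dw .$$
Both integrals are finite, because $q/p<1<q/p+1-q/2$. This proves (6.4).

If $\gamma<0$, then $\delta_K^2\le32\sigma^2x$, and (3.1) gives $\Delta_j\le CF_j(\Lambda_j,\sigma_j\sqrt{x_j})$.

In both zones, $x_j\le C(1+|j-j_*|)\ln\mu$. Lemma 6.1(a) and (6.3) now give $\sum_j\Delta_j\le C\varphi_\mu$.

**(ii)** Use (4.1) with the coefficients (4.2) and $L_j=8+(2\omega+2)(j-j_0)_+$. This choice follows the idea of Delyon and Juditsky (1996). By Proposition 6.1, (6.2) and (6.3), level $j$ contributes at most
$$C\mu^{-\alpha}\big(L_j2^{-c|j-j_0|}+2^{(2\omega+1)(j-j_0)}L_j^2e^{-L_j}\big).$$
The sum over $j$ is at most $C\mu^{-\alpha}$. □

### 6.4. Proof of Theorem 5.2

**(i)** Let the coefficients at level $j_0$ be independent and uniform on $\{\pm\sigma_{j_0}\}$, and let all others vanish. These functions belong to $B$, since $\varrho_{j_0}\ge1$, and their norm tends to zero. Under $G_f$, the vector $S_{j_0}$ is sufficient, and its coordinates are independent with variance $\sigma_{j_0}^2/4$. The Bayes risk is therefore $c2^{j_0}\sigma_{j_0}^2\asymp\mu^{-\alpha}$.

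**(ii)** If $\gamma>0$ and $D^\gamma>\ln\mu$, the result follows from (i). Otherwise Lemma 6.1 applies and $\Psi\asymp\varphi_\mu$. We use a rare atom, as in lower bounds for heavy-tailed means (Devroye *et al.*, 2016).

Set $c_0=\min(1,(\alpha_0-\alpha)/4)$, $f=\sqrt{c_0}\,f_*/2$ and $\pi=c_0\ln\mu/n$. Let $\beta$ be the coefficient array of $f$. Define a law $P_0$ by taking the $Z_i$ independently as follows:

- with probability $1-\pi$, draw $Z_i$ as under $G_f$;
- with probability $\pi$, put $Z_i=-\dfrac{1-\pi}{n\pi}\,\beta$.

Each $Z_i$ is centred, and
$$Q_j(v)\le\frac{\sigma_j^2}4\|v\|_2^2+\frac{\langle v,\beta_j\rangle^2}{c_0\ln\mu}.$$
Lemma 6.1(c) shows that $P_0\in\mathcal P_D(0)$.

For large $\mu$ we have $\pi\le1/2$, so $P_0\ge(1-\pi)^nG_f\ge\mu^{-2c_0}G_f$ as measures. Hence
$$\mathbb E_{G_f}\|\hat f\|_2^2\le\mu^{2c_0-\alpha_0}\le\mu^{-(\alpha+\alpha_0)/2}=o(\Psi).$$
It follows that $\mathbb E_{G_f}\|\hat f-f\|_2^2\ge\|f\|_2^2/2-o(\Psi)\ge c\Psi$. □

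### 6.5. Proof of Theorem 5.3

Here Lemma 6.1 applies and $\Psi\asymp\varphi_\mu$. Put $L_*=\ln(2^{(2\omega+1)j_*}\mu^{\alpha_0-1})$. By Lemma 6.1(b),
$$e^{L_*}=\theta^{-2}\mu^{\alpha_0}2^{j_*}\sigma_{j_*}^2\ge\mu^{\alpha_0-\alpha+o(1)},\tag{6.5}$$
so $L_*\asymp\ln\mu$. Since $D=o(\ln\mu)$, we have $L_j\sim L_*$ whenever $|j-j_*|$ is bounded. For all $j$, we have $L_j\le C(1+|j-j_*|)\ln\mu$.

By (6.2) and Lemma 6.1(a), every feasible $f$ satisfies
$$\|\beta_j\|_2^2\le C\Psi(1+|j-j_*|)2^{-c|j-j_*|}.\tag{6.6}$$
Conversely, a fixed multiple of $f_*$ is feasible. Thus $\Omega_\mu\asymp\Psi$.

**(i)** In Proposition 6.2 we have $\eta\le(D/\ln\mu)^{1/6}\to0$, uniformly in $j$. By (4.4), the remainder terms sum to at most
$$C\mu^{-\alpha_0}\sum_{j\le j_1}L_j^2\le C\mu^{-\alpha_0}(\ln\mu)^6=o(\Psi).$$
This proves the bound at zero.

Given $f\in B$, delete its scaling coefficients and truncate each $\beta_{j,k}$ to $[-\lambda_j,\lambda_j]$. Then shrink each level, if necessary, to have norm $\lambda_j\sqrt{\Lambda_j}$. The resulting function is feasible. Its squared norm at level $j$ is exactly the minimum in Proposition 6.2. These minima therefore sum to at most $\Omega_\mu$.

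**(ii)** Fix $\epsilon\in(0,1/3)$. We identify functions with their coefficient arrays.

*Step 1: a localized extremal function.* By (6.6), for a large constant $A$, some feasible $\beta$ supported on the levels $|j-j_*|\le A$ satisfies $\|\beta\|_2^2\ge(1-\epsilon/2)\Omega_\mu$.

In the sparse zone, keep only the $A'$ largest coordinates at each of these levels. The loss at level $j$ is at most $M_j^2\sum_{K>A'}K^{-2/p}$, and $M_j^2\le C_A\Psi$. So, with a large constant $A'$, we have $\|\beta\|_2^2\ge(1-\epsilon)\Omega_\mu$ in both zones.

Let $J=1$ in the dense zone and $J=\lfloor2^{j_*-A}/A'\rfloor$ in the sparse zone. Permuting coordinates within levels gives $J$ feasible copies $\beta^{(1)},\dots,\beta^{(J)}$ with disjoint supports. By Lemma 6.1(b) and (6.5),
$$J\|\beta\|_2^2=\mu^{-\alpha_0+o(1)}e^{L_*}.\tag{6.7}$$

*Step 2: the laws.* Put $v^{(l)}=(1-\epsilon)\beta^{(l)}/\sqrt{2L_*}$ and $t=(1-\epsilon)\sqrt{2L_*}$. With independent standard Gaussian variables $\xi_{i,l}$, consider
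$$Z_i=\frac bn+\frac1{\sqrt n}\sum_{l=1}^J\xi_{i,l}\,v^{(l)} .$$
Let $P_0$ be its law for $b=0$, and $P_l$ its law for $b=tv^{(l)}=(1-\epsilon)^2\beta^{(l)}$. These means belong to $B$.

The supports are disjoint and $L_j\sim L_*$ on them. Hence the noise contributes at most the fraction $(1-\epsilon)^2+o(1)$ of the bounds in (A2) and (A3). The mean contributes the fraction $O(L_*/n)=o(1)$. All these laws therefore satisfy (A1)–(A3).

Under $P_l$, the variable $\ell=\ln(dP_l/dP_0)$ is Gaussian, with mean $t^2/2=(1-\epsilon)^2L_*$ and variance $t^2$.

*Step 3: change of measure.* We argue as in Lepski (1990) and Brown and Low (1996). Let $\hat f^{(l)}$ be the restriction of $\hat f$ to the support of $\beta^{(l)}$. Some $l$ satisfies
$$\mathbb E_{P_0}\|\hat f^{(l)}\|_2^2\le\mu^{-\alpha_0+o(1)}/J .$$
For $E=\{\|\hat f^{(l)}\|_2>\epsilon\|\beta\|_2\}$, Markov's inequality and (6.7) give $P_0(E)\le e^{-(1+o(1))L_*}$. Thus
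$$P_l(E)\le P_l\big(\ell>(1-\epsilon)L_*\big)+e^{(1-\epsilon)L_*}P_0(E)\longrightarrow0 .$$
Outside $E$, the estimation error under $P_l$ is at least $((1-\epsilon)^2-\epsilon)\|\beta\|_2\ge(1-3\epsilon)\|\beta\|_2$. Therefore
$$\mathcal R_D(\hat f,B)\ge(1-o(1))(1-3\epsilon)^2(1-\epsilon)\,\Omega_\mu .$$
Letting $\epsilon\to0$ completes the proof. □

### 6.6. Proof of Corollary 5.1

For $u\in\mathcal C^1([0,1])$, integration over $U_i$ gives $\mathbb E[u(Y_i)+Y_iu'(Y_i)]=\mathbb Eu(X_i)$. With the definition of $a_\nu(i)$, this proves (A1). The Cauchy–Schwarz inequality gives $\rho_n\ge1$, so $\mu\le n$.

The density of $Y_i$ at $y$ is $\mathbb E[X_i^{-1}\mathbf 1_{\{X_i\ge y\}}]\le1/y$. For $u=\sum_kv_k\psi_{j,k}$, the bounded overlap of the supports gives
$$\mathbb E\big(u(Y_i)+Y_iu'(Y_i)\big)^2\le2\|u\|_\infty^2+2\|u'\|_2^2\le C2^{2j}\|v\|_2^2 .$$
Hence $Q_j(v)\le C2^{2j}(\rho_n/n)\|v\|_2^2$. The scaling block is treated in the same way. Now apply Theorem 5.1(i) with $D=\infty$. □

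## Appendix

**Lemma A.1.** *The function $\chi(y)=\ln(1+y+y^2/3)$ satisfies*
$$\chi(y)\ge y-y^2/6,\qquad\chi(y)\ge-\ln4,\qquad\chi(y)^2\le4y^2/3 .$$

The first inequality appears in Delyon (2009).

*Proof.* The function $\chi(y)-y+y^2/6$ vanishes at $0$, and its derivative is $y^3/(9+9y+3y^2)$, which has the sign of $y$. Writing $\chi(y)=\ln(1/4+(y+3/2)^2/3)$ gives $\chi\ge-\ln4$ and $|\chi'|\le2/\sqrt3$. □

**Lemma A.2** (PAC-Bayesian inequality; see Catoni and Giulini, 2017). *Assume (A1) and (A2) at a given level. Let $G$ be a Lipschitz function with $e^{G(y)}\le1+c_1y+c_2y^2$ for all $y$. Fix $t,x>0$ and a probability measure $\Pi$ on $\mathbb R^N$. With probability at least $1-e^{-x}$, every probability measure $\Pi'$ with finite second moments and mean $u$ satisfies*
$$\sum_{i=1}^n\int G(t\langle v,Z_i\rangle)\,\Pi'(dv)\le c_1t\langle u,\beta\rangle+c_2t^2\int Q\,d\Pi'+\mathrm{KL}(\Pi',\Pi)+x .$$

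*Proof.* Let $\Phi(v)=\sum_iG(t\langle v,Z_i\rangle)-c_1t\langle v,\beta\rangle-c_2t^2Q(v)$. Independence and $1+w\le e^w$ give $\mathbb Ee^{\Phi(v)}\le1$. By Markov's inequality, $\int e^\Phi d\Pi\le e^x$ with probability at least $1-e^{-x}$. Jensen's inequality gives $\int\Phi\,d\Pi'\le\mathrm{KL}(\Pi',\Pi)+\ln\int e^\Phi d\Pi$. □
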